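# Generic Nondegeneracy and Minimax Computation of Solutions to a Class of Superlinear p-Laplacian Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax algorithm of Yao and Zhou in Banach spaces is known to converge along subsequences or to a set of critical points. We ask when it converges to one solution, and which solutions it can find. We study the Dirichlet problem $-\Delta_pu=a(x)f(x,u)$ on a bounded smooth domain in $\mathbb R^n$, where $f$ behaves like $|u|^{r-2}u$ and $\max\{p,2\}<r<p^*$. Assume that $p\le2$ or $r>n$, which is no restriction in the plane. We prove that for almost every positive weight $a$, all nontrivial solutions, including those that change sign, are nondegenerate in a weighted space, and finitely many lie below each energy level. For odd $f$, every positive Morse index occurs. Each nontrivial solution is a strict local minimax point for a suitable support, and for $p\ge2$ it attracts the algorithm. With the trivial support, the whole sequence of iterates converges from every initial point. Explicit rates are obtained. No unique continuation property is used.

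## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded smooth domain, $1<p<\infty$, and $B=W_0^{1,p}(\Omega)$ with the norm $\|w\|=\|\nabla w\|_{L^p}$. The weak solutions of

$$-\Delta_pu=a(x)f(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega\tag{1.1}$$

are the critical points of

$$J(u)=\frac1p\|u\|^p-\int_\Omega aF(x,u),\qquad F(x,t)=\int_0^tf(x,s)\,ds.$$

Let $p^*$ be the Sobolev exponent. Throughout, $a\in C^1(\bar\Omega)$ is positive, $\max\{p,2\}<r<p^*$, and $f\in C^1(\bar\Omega\times\mathbb R)$ satisfies

- **(f1)** $f(x,t)t\ge C^{-1}|t|^r$ and $|f_t(x,t)|\le C|t|^{r-2}$;
- **(f2)** $f_t(x,t)t^2\ge(\mu-1)f(x,t)t$ for some $\mu>p$.

The model is $f=|t|^{r-2}t$. A *solution* always means a nontrivial weak solution.

After the mountain pass algorithm of Choi-McKenna [5], Li-Zhou [13, 14] introduced a local minimax method for saddle points of higher Morse index in Hilbert spaces. Yao-Zhou carried it over to Banach spaces in [22]. In [23] they proved subsequence and point-to-set convergence, and checked the hypotheses for (1.1) when the support $L$ is $\{0\}$. Their theory does not say whether the critical set is discrete, how fast the iterates converge, or whether a given solution is a local minimax point at all. In Hilbert spaces, Chen-Liu-Xie-Yi [4] recently obtained a characterization and a linear rate for a related method, at saddle points assumed to be nondegenerate.

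For $p=2$, nondegeneracy holds for generic data by the Sard-Smale theorem; see, e.g., [18]. For $p\ne2$ that theorem does not apply. If $p<2$, then $J$ is not $C^2$, and if $p>2$, then $J''(u)$ is not a Fredholm operator on $B$. Linearization in weighted spaces has been developed for positive solutions [6, 8, 19]. Nondegeneracy is known for certain radial solutions [2], and perturbation results are known when the degeneracy of the operator is removed [7]. For the eigenvalue problem, [11] proves finiteness of the lower spectrum for $p$ close to 2 on suitable domains. For $p\neq2$, we know of no earlier result showing that all solutions of (1.1) are isolated, even for one weight.

To define "almost every weight", fix $a_0,\psi_1,\psi_2,\ldots\in C^1(\bar\Omega)$ such that the $\psi_j$ span a dense subspace of $C(\bar\Omega)$ and $\sum\|\psi_j\|_{C^1}<\min a_0$. Put

$$a_\tau=a_0+\sum_j\tau_j\psi_j,\qquad \tau\in\mathcal T=[-1,1]^{\mathbb N},\tag{1.2}$$

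and give $\mathcal T$ the product of the uniform probability measures. The perturbations may be analytic and arbitrarily small.

Our main result is Theorem 4.1. If $p\le2$ or $r>n$, then for almost every $\tau$ all solutions are nondegenerate and are strict local minimax points. If also $p\ge2$, each of them attracts the algorithm for a suitable support. When $p>2$ and $r\le n$, we obtain these conclusions for solutions of one sign.

Section 2 derives the minimax characterization from a weighted notion of nondegeneracy, which includes a compactness assumption (C). Section 3 replaces the Sard-Smale theorem by a Lipschitz parametrization of the solution set, proves the convergence results, and verifies (C) in three cases. The main case is a compact embedding for sign-changing solutions, which needs no information on their zero sets. Section 4 combines these results and finds solutions of every Morse index.

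## 2 A Local Minimax Characterization

Let $B=L\oplus L'$ with $\dim L<\infty$ and $L'$ closed. Let $S_{L'}$ be the unit sphere of $L'$ and $[L,v]=L+\mathbb Rv$.

**DEFINITION 2.1.** ([23]) A map $\mathcal P(v)=t_vv+\ell_v$, with $t_v>0$ and $\ell_v\in L$, defined on an open subset of $S_{L'}$, is an *$L$-$\perp$ selection* if $J'(\mathcal P(v))$ vanishes on $[L,v]$. It is a *peak selection* if $\mathcal P(v)$ is a local maximum point of $J$ on $[L,v]$. We call $\mathcal P(v^*)$ a *strict local minimax point with support $L$* if $\mathcal P$ is a peak selection continuous at $v^*$, and $v^*$ is a strict local minimum point of $J\circ\mathcal P$.

We recall some standard facts. Condition (f2) gives $ft\ge\mu F$, so $J$ satisfies the Palais-Smale (PS) condition. If $u\neq0$ and $\langle J'(u),u\rangle=0$, then

$$\|u\|\ge\alpha>0,\qquad J(u)\ge(1/p-1/\mu)\|u\|^p,\tag{2.1}$$

where $\alpha$ is uniform over the weights (1.2). Solutions are bounded and hence belong to $C^1(\bar\Omega)$ [15]. They are $C^2$ at interior points where $\nabla u\ne0$.

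For $v\neq0$, the function $t^{-p}\int af(x,tv)tv$ of $t>0$ increases from $0$ to $\infty$ with positive derivative. So for $L=\{0\}$ there is exactly one peak selection on $S_B$, and it is locally Lipschitz by the implicit function theorem.

Put $p_+=\max\{p,2\}$ and $p_-=\min\{p,2\}$, with conjugate exponents $p_\pm'$. Let $A(\xi)$ be the derivative of $\xi\mapsto|\xi|^{p-2}\xi$. For some $c_0=c_0(p)>0$ one has the elementary bounds

$$c_0(|\xi|+|\eta|)^{p-2}I\le\int_0^1A(\xi+s\eta)\,ds\le c_0^{-1}(|\xi|+|\eta|)^{p-2}I.\tag{2.2}$$

Define

$$D(u,w)=\int(|\nabla u|+|\nabla w|)^{p-2}|\nabla w|^2,\quad R(u,w)=\int(|u|+|w|)^{r-2}w^2,\quad E=(D+R)^{1/2}.$$

On bounded sets, the Hölder and Sobolev inequalities give

$$C^{-1}\|w\|^{p_+}\le D(u,w)\le E(u,w)^2\le C\|w\|^{p_-}.\tag{2.3}$$

If $u$ is a solution, then (2.2) and (f1) give

$$c_0D-CR\le\langle J'(u+w),w\rangle\le CE^2,\qquad|J(u+w)-J(u)|\le CE^2.\tag{2.4}$$

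For a solution $u$, put $\rho=|\nabla u|^{p-2}$ and, with the convention $\infty\cdot0=0$,

$$\|w\|_u^2=\int\rho|\nabla w|^2+\int|u|^{r-2}w^2,\qquad B_u=\{w\in B:\|w\|_u<\infty\}.$$

Let $H_u$ be the Hilbert completion of $B_u$ modulo null vectors. If $p\le2$, then $H_u=B_u$ embeds continuously in $B$. If $p>2$, then $B_u=B$. The maps $w\mapsto\rho^{1/2}\nabla w$ and $Tw=|u|^{(r-2)/2}w$ into $L^2$ extend continuously to $H_u$, and so does the form

$$Q_u(w,\phi)=\int A(\nabla u)\nabla w\cdot\nabla\phi-\int af_t(x,u)w\phi=:Q^1(w,\phi)-Q^0(w,\phi).$$

Note that $Tz=0$ a.e. on $\{u=0\}$ for every $z\in H_u$.

**Assumption (C):** the operator $T:H_u\to L^2(\Omega)$ is compact.

Under (C), $Q_u$ is a compact perturbation of a coercive form. Hence the *Morse index* of $u$, the largest dimension of a subspace of $H_u$ on which $Q_u$ is negative definite, is finite.

**DEFINITION 2.2.** A solution $u$ is *nondegenerate* if it satisfies (C) and $Q_u$ has trivial kernel in $H_u$.

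The next lemma takes the place of a second derivative.

**LEMMA 2.1.** *Let $u$ be a solution satisfying (C). Let $w_k\to0$ in $B$, $\delta_k>0$ and $E(u,w_k)\le C\delta_k$. Along a subsequence, $z_k=w_k/\delta_k$ converges weakly to some $z\in H_u$, in $B$ if $p\le2$ and in $H_u$ if $p>2$, and*

*(a) $R(u,w_k)/\delta_k^2\to\|Tz\|_{L^2}^2$;*

*(b) $\langle J'(u+w_k),\phi\rangle/\delta_k\to Q_u(z,\phi)$ for all $\phi\in B_u$;*

*(c) $\liminf\,\langle J'(u+w_k),w_k\rangle/\delta_k^2\ge Q_u(z,z)$.*

*Proof.* We may assume that $w_k$ and $\nabla w_k$ tend to zero a.e. and are dominated in $L^r$ and $L^p$, respectively. Let $Z=\{\nabla u=0\}$ if $p\neq2$, and $Z=\emptyset$ if $p=2$. Put

$$\rho_k=(|\nabla u|+|\nabla w_k|)^{p-2},\qquad\Xi_k=\rho_k^{1/2}\nabla z_k,\qquad X_k=(|u|+|w_k|)^{(r-2)/2}z_k.$$

We may assume $\Xi_k\rightharpoonup\Xi$ in $L^2$. We claim that the weak limit $z$ exists and

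$$\Xi=\rho^{1/2}\nabla z\ \text{ off }Z,\qquad X_k\to Tz\ \text{ in }L^2.\tag{2.5}$$

If $p\le2$, then $\rho_k^{-1/2}\to\rho^{-1/2}$ in $L^{2p/(2-p)}$, so $\nabla z_k\rightharpoonup\rho^{-1/2}\Xi$ in $L^p$. Thus $z\in B_u$ and $z_k\to z$ in $L^r$, which gives (2.5).

If $p>2$, then $z_k$ is bounded in $H_u$, and we take a weak limit $z$. Off $Z$ we have $\rho^{1/2}\nabla z_k=(\rho/\rho_k)^{1/2}\Xi_k$, and $\rho/\rho_k\to1$ boundedly. This proves the first part of (2.5). By (C), $Tz_k\to Tz$. Also

$$\int|w_k|^{r-2}z_k^2\le C\|w_k\|^{r-p}D(u,w_k)/\delta_k^2\to0.$$

Since $|X_k-Tz_k|\le\varepsilon|Tz_k|+C_\varepsilon|w_k|^{(r-2)/2}|z_k|$ for each $\varepsilon>0$, the second part follows. In particular (a) holds for all $p$.

Let $A_k=\int_0^1A(\nabla u+s\nabla w_k)\,ds$ and $b_k=a\int_0^1f_t(x,u+sw_k)\,ds$. Then

$$\langle J'(u+w_k),\phi\rangle/\delta_k=\int A_k\nabla z_k\cdot\nabla\phi-\int b_kz_k\phi.$$

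The quotient $b_k/(|u|+|w_k|)^{r-2}$ is bounded and converges a.e. on $\{u\ne0\}$. So (2.5) gives $\int b_kz_k\phi\to Q^0(z,\phi)$ and $\int b_kz_k^2\to Q^0(z,z)$.

For $\phi\in B_u$, the field $\rho_k^{-1/2}A_k\nabla\phi$ is bounded by $C\rho_k^{1/2}|\nabla\phi|$, which is dominated in $L^2$. It converges a.e. to $\rho^{-1/2}A(\nabla u)\nabla\phi$ off $Z$ and to $0$ on $Z$. Therefore $\int A_k\nabla z_k\cdot\nabla\phi\to Q^1(z,\phi)$, and (b) follows. Likewise $\int A_k\nabla\phi\cdot\nabla\phi\to Q^1(\phi,\phi)$. As $A_k\ge0$,

$$\liminf\int A_k\nabla z_k\cdot\nabla z_k\ge2Q^1(z,\phi)-Q^1(\phi,\phi).$$

Letting $\phi\to z$ in $H_u$ proves (c). ∎

Let $u$ be nondegenerate with Morse index $m$. Call $\phi\in B_u$ *regular* if $Q_u(\cdot,\phi)$ agrees on $B_u$ with an element of $B^*$. Regular elements are dense in $H_u$. For $p\ge2$ every $\phi\in B$ is regular. For $p<2$, $Q_u$ is an isomorphism from $H_u$ to $H_u^*$, and the restrictions of elements of $B^*$ are dense in $H_u^*$ because $H_u\to B$ is injective.

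The equation gives $Q_u(w,u)=\int a((p-1)f-f_tu)w$. Thus $u$ is regular, and $Q_u(u,u)<0$ by (f2). By density we can choose a space of regular elements

$$V=L\oplus\mathbb Ru,\qquad\dim L=m-1,\qquad Q_u\text{ negative definite on }V.\tag{2.6}$$

Let $\Pi:B\to V$ be a bounded projection that agrees on $B_u$ with the $Q_u$-orthogonal projection. Write $\Sigma=\ker\Pi$, $w^-=\Pi w$ and $w^+=w-w^-$. We use the same notation for the $Q_u$-orthogonal splitting of $H_u$. There $Q_u(z^+,z^+)>0$ unless $z^+=0$, because $V$ is maximal and the kernel is trivial.

**LEMMA 2.2.** *Let $u$ be nondegenerate and $V$ as in (2.6). For all small $w\in B$,*

$$\langle J'(u+w),w^+-w^-\rangle\ge cE(u,w)^2,\tag{2.7}$$

$$|J(u+w)-J(u)|+\|w\|^{p_+}\le C\|J'(u+w)\|^{p_+'}.\tag{2.8}$$

*In particular, $u$ is an isolated critical point.*

*Proof.* If (2.7) fails, there are nonzero $w_k\to0$ for which its left side is less than $\delta_k^2/k$, where $\delta_k=E(u,w_k)$. Apply Lemma 2.1. Since $w^+-w^-=w-2w^-$ and $z_k^-\to z^-$ in $V$, parts (b) and (c) give

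$$0\ge Q_u(z,z)-2Q_u(z,z^-)=Q_u(z^+,z^+)-Q_u(z^-,z^-).$$

Hence $z=0$. Now (a), (b) and (2.4) show that the left side of (2.7) is at least $(c_0-o(1))\delta_k^2$, a contradiction.

By (2.7) and (2.3), $E^2\le C\|J'(u+w)\|E^{2/p_+}$, that is, $E^2\le C\|J'(u+w)\|^{p_+'}$. Together with (2.3) and (2.4), this gives (2.8). ∎

Inequality (2.7) is a quantitative form of Uhlenbeck's notion of nondegeneracy in Banach spaces [20]. It yields a converse to Theorem 2.1 of [23], which says that local minimax points are critical.

**THEOREM 2.1.** *A nondegenerate solution $u$ is a strict local minimax point with support $L$, for every $L$ as in (2.6) and every closed complement $L'$. If $p\ge2$ or $m=1$, the peak selection can be taken Lipschitz continuous.*

*Proof.* Integrating (2.7) along rays gives $J(u+w)<J(u)$ for small nonzero $w\in V$, and $J(u+w)>J(u)$ for small nonzero $w\in\Sigma$. Write $u=t^*v^*+\ell^*$ with $t^*>0$, $v^*\in S_{L'}$ and $\ell^*\in L$. Then $[L,v^*]=V$.

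For $v$ near $v^*$, define $\mathcal P(v)$ by maximizing $J(tv+\ell)$ over a fixed small closed ball about $(t^*,\ell^*)$. At $v^*$ the center is the only maximizer. So all maximizers tend to the center as $v\to v^*$, and $\mathcal P$ is a peak selection continuous at $v^*$.

For $v$ near $v^*$, $\Pi$ maps $[L,v]$ isomorphically onto $V$. Hence $[L,v]$ meets $u+\Sigma$ at one point $\pi(v)$, and $\pi(v)\to u$ as $v\to v^*$. If $v\ne v^*$, then $\pi(v)\neq u$, and so $J(\mathcal P(v))\ge J(\pi(v))>J(u)$.

If $p\ge2$, then $J\in C^2(B)$ and its Hessian on $V$ is negative definite. The implicit function theorem then shows that $\mathcal P$ is Lipschitz near $v^*$. If $m=1$, then $L=\{0\}$, which was treated above. ∎

For $p\ge2$, (2.6) is an open condition on $L$. The restriction in the last sentence of the theorem cannot be removed.

**PROPOSITION 2.1.** *If $p<2$ and $L\ne\{0\}$, no peak selection is continuous on a nonempty open subset of $S_{L'}$.*

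*Proof.* Suppose $\mathcal P$ is continuous near $v_0$, and put $\bar u=\mathcal P(v_0)/t_{v_0}$. Take $0\ne\ell_1\in L$ and $x_0\in\Omega\cap\operatorname{supp}\nabla\ell_1$. Let $\chi_\varepsilon$ be a standard cutoff, equal to 1 on $B_\varepsilon(x_0)$ and supported in $B_{2\varepsilon}(x_0)$. Set $\Lambda_\varepsilon w=w-\chi_\varepsilon(w-w_\varepsilon)$, where $w_\varepsilon$ is the mean of $w$ on $B_{2\varepsilon}(x_0)$. By the Poincaré inequality, $\Lambda_\varepsilon\to I$ uniformly on compact subsets of $B$.

For $\xi\in L$ with $\|\xi\|\le1$, let $W_\xi=\Lambda_\varepsilon(\bar u+\xi)$, and let $v_\xi$ be its normalized $L'$-component. Then $\mathcal P(v_\xi)$ is a multiple of $W_\xi+\ell(\xi)$, where $\ell(\xi)\in L$ is continuous in $\xi$, and $\xi+\ell(\xi)\to0$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, Brouwer's theorem gives $\xi$ with $\ell(\xi)=0$.

Thus $\hat u=\mathcal P(v_\xi)$ is constant on $B_\varepsilon(x_0)$. By convexity of $|\cdot|^p$, for small $s>0$,

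$$J(\hat u+s\ell_1)+J(\hat u-s\ell_1)-2J(\hat u)\ge\frac2ps^p\int_{B_\varepsilon(x_0)}|\nabla\ell_1|^p-Cs^2>0.$$

So $\hat u$ is not a local maximum point on $[L,v_\xi]$. ∎

### 2.1 The Minimax Algorithm

We use the algorithm of [23] with an arbitrary projected pseudo-gradient (PPG). Fix $\theta,\lambda\in(0,1)$ and an $L$-$\perp$ selection $\mathcal P$. Let $M$ be the norm of the projection onto $L'$ along $L$.

**Step 1:** Choose $v_1$ in the domain of $\mathcal P$, and set $k=1$.

**Step 2:** Put $u_k=\mathcal P(v_k)=t_kv_k+\ell_k$ and $g_k=\|J'(u_k)\|$. Stop if $g_k=0$.

**Step 3:** Choose any $G_k\in L'$ with $\|G_k\|\le M$ and $\langle J'(u_k),G_k\rangle\ge\theta g_k$. Such a PPG exists by [23, Lemma 2.2].

**Step 4:** Put $v_k(s)=(v_k-sG_k)/\|v_k-sG_k\|$. Let $s_k$ be the largest $s=\lambda2^{-i}$, with $i\in\mathbb N$ and $2^i>\|G_k\|$, for which $v_k(s)$ lies in the domain of $\mathcal P$ and

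$$J(\mathcal P(v_k(s)))-J(u_k)<-\tfrac14\theta t_ks\,g_k.$$

**Step 5:** Put $v_{k+1}=v_k(s_k)$, increase $k$, and return to Step 2.

If the algorithm stops, we continue the sequence as a constant.

## 3 Generic Nondegeneracy and Convergence Results

**THEOREM 3.1.** *For almost every $\tau\in\mathcal T$, every solution of (1.1) with $a=a_\tau$ that satisfies (C) is nondegenerate.*

We cover the solution set by finite-dimensional Lipschitz charts. The change of variables is that of Minty [16]. For generic nondegeneracy in finite-dimensional convex problems, compare [9].

*Proof.* Put $\Phi_j(u)=\int\psi_jF(x,u)$ and $y^N=(\Phi_1,\ldots,\Phi_N)$. The functional for $a_\tau$ is $J_\tau=J_0-\sum\tau_j\Phi_j$. At a solution $u$, the functional $\Phi_j'(u)$ acts on $H_u$ by

$$\langle\Phi_j'(u),z\rangle=\int\psi_jf(x,u)|u|^{1-r/2}\,Tz.$$

By (f1) and the density of the span of the $\psi_j$,

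$$\langle\Phi_j'(u),z\rangle=0\ \text{ for all }j\quad\Longrightarrow\quad Tz=0.\tag{3.1}$$

Let $(\tau,u)$ and $(\tau',u+w)$ be two solution pairs with $\tau_j=\tau_j'$ for $j>N$. Write $\Delta\tau\in\mathbb R^N$ for $\tau'-\tau$, and $\Delta y=y^N(u+w)-y^N(u)$. Let $\bar f=\int_0^1f(x,u+sw)\,ds$. Subtracting the equations and testing with $w$ gives

$$c_0D(u,w)\le\int(a_{\tau'}-a_\tau)\bar fw+\int a_{\tau'}(f(x,u+w)-\bar f)w+\int a_\tau(\bar f-f(x,u))w.$$

The first integral equals $\Delta\tau\cdot\Delta y$. Hence, with $C_0$ independent of $N$ and of the two pairs,

$$c_0E(u,w)^2\le\Delta\tau\cdot\Delta y+C_0R(u,w).\tag{3.2}$$

*(i) An exhaustion.* Let $\mathcal M_N$ be the set of solution pairs $(\tau,u)$ with $\|u\|\le N$ such that

$$C_0R(u,w)\le\frac{c_0}2E(u,w)^2+N|y^N(u+w)-y^N(u)|^2\quad\text{whenever }\|w\|\le1/N.\tag{3.3}$$

These sets increase with $N$. They are compact in $\mathcal T\times B$. Indeed, $B\subset L^r$ is compact, $(-\Delta_p)^{-1}:B^*\to B$ is continuous, (2.1) excludes the limit $u=0$, and both sides of (3.3) are continuous in $u$.

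Every pair satisfying (C) lies in some $\mathcal M_N$. Otherwise there are $w_N\to0$ violating (3.3). Apply Lemma 2.1 with $\delta_N=E(u,w_N)$. Part (a) gives $\|Tz\|_{L^2}^2\ge c_0/(2C_0)$. On the other hand, for fixed $j$,

$$|\langle\Phi_j'(u),w_N\rangle|\le|\Phi_j(u+w_N)-\Phi_j(u)|+CR(u,w_N)\le(C_0/N)^{1/2}\delta_N+C\delta_N^2.$$

So $\langle\Phi_j'(u),z\rangle=0$ for all $j$, contrary to (3.1).

*(ii) Charts.* A *slice* of $\mathcal M_N$ is obtained by fixing all $\tau_j$ with $j>N$. On a slice define

$$\zeta=(\tau_1,\ldots,\tau_N)+2Ny^N(u)\in\mathbb R^N.$$

For two points of a slice with $\|w\|\le1/N$, (3.2) and (3.3) give

$$|\Delta\zeta|^2=|\Delta\tau|^2+4N\left(\Delta\tau\cdot\Delta y+N|\Delta y|^2\right)\ge|\Delta\tau|^2+2Nc_0E(u,w)^2.\tag{3.4}$$

Cover the slice by finitely many compact pieces on which $u$ varies by at most $1/N$. On each piece, $\zeta$ is a homeomorphism onto a compact set $\mathcal Z$, and $(\tau_1,\ldots,\tau_N)=\Gamma(\zeta)$ with $\Gamma$ Lipschitz. Extend $\Gamma$ to a Lipschitz map of $\mathbb R^N$.

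*(iii) A null set.* Call $(\tau,u)\in\mathcal M_N$ *flat* if for every $\varepsilon>0$ there are a unit vector $e\in\mathbb R^N$ and $\delta\in(0,1/N)$ such that

$$|e\cdot\Delta\tau|\le\varepsilon|\Delta\zeta|\quad\text{for all points of its slice with }|\Delta\tau|+\|w\|\le\delta.\tag{3.5}$$

Since $|\Delta\tau|\le|\Delta\zeta|$, we may restrict $\varepsilon,e,\delta$ to countable dense sets. For a fixed triple, the set where (3.5) fails is the projection of a $\sigma$-compact subset of $\mathcal M_N\times\mathcal M_N$. So the flat points form a Borel set. Its projection $\mathcal B_N\subset\mathcal T$ is analytic, hence measurable [12].

Suppose a flat point corresponds to a density point of $\mathcal Z$ at which $\Gamma$ is differentiable. Then $\mathcal Z$ approaches that point from every direction, and (3.5) forces $\det\Gamma'=0$ there. A Lipschitz map of $\mathbb R^N$ is differentiable a.e. and preserves null sets. By the area formula, it also maps $\{\det\Gamma'=0\}$ to a null set [10]. Thus every section of $\mathcal B_N$ in the first $N$ variables is null. By Fubini's theorem, $\mathcal B_N$ is null.

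*(iv) Degenerate points are flat.* Let $(\tau,u)$ satisfy (C), and let $z^*\ne0$ lie in the kernel of $Q_u$. Then $Tz^*\ne0$, since otherwise $0=Q_u(z^*,z^*)\ge c\|z^*\|_u^2$. By (i) and (3.1), for large $N$ we have $(\tau,u)\in\mathcal M_N$ and

$$e=\big(\langle\Phi_j'(u),z^*\rangle\big)_{j\le N}\ne0.$$

Take any sequence of other points of the slice converging to $(\tau,u)$, and put $\delta_k=|\Delta\zeta_k|$. By (3.4), Lemma 2.1 applies, and along a subsequence $\Delta\tau_k/\delta_k\to\hat\tau$. The equation at the $k$-th point reads

$$J_\tau'(u+w_k)=\sum_{j\le N}(\Delta\tau_k)_j\,\Phi_j'(u+w_k).$$

Part (b) gives $Q_u(z,\phi)=\sum\hat\tau_j\langle\Phi_j'(u),\phi\rangle$ for $\phi\in B_u$, and by density for $\phi\in H_u$. Taking $\phi=z^*$ yields $e\cdot\hat\tau=0$. So $(\tau,u)$ is flat, and $\tau$ belongs to the null set $\bigcup_N\mathcal B_N$. ∎

We turn to the algorithm. For $p\neq2$, put

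$$\beta=\frac{\min\{1,p-1\}}{|p-2|}.$$

The length estimate below follows the Łojasiewicz argument of [1].

**THEOREM 3.2.** *Let $\mathcal P$ be an $L$-$\perp$ selection, Lipschitz near $v^*$, such that $u=\mathcal P(v^*)$ is a nondegenerate solution. Suppose that $v_1$ is close enough to $v^*$ and that no iterate has $J(u_k)<J(u)$. Then the algorithm is well defined and, for every choice of PPGs,*

$$\|u_k-u\|\le Ck^{-\beta},\qquad J(u_k)-J(u)\le Ck^{-\beta p_+}\qquad(p\ne2).\tag{3.6}$$

*For $p=2$, both quantities decay geometrically.*

*Proof.* Choose $\varepsilon>0$ so that, for $\|v-v^*\|\le2\varepsilon$, the map $\mathcal P$ is Lipschitz, $t_v\ge t_{v^*}/2$, and (2.8) holds with $u+w=\mathcal P(v)$.

Suppose $\|v_k-v^*\|\le\varepsilon$ and $g_k>0$. We have $\|v_k(s)-v_k\|\le2Ms$. Since $J'(u_k)$ vanishes on $[L,v_k]$, for $s$ below a fixed constant,

$$\langle J'(u_k),\mathcal P(v_k(s))-u_k\rangle=-\frac{s\,t_{v_k(s)}\langle J'(u_k),G_k\rangle}{\|v_k-sG_k\|}\le-\tfrac12\theta t_ks\,g_k.$$

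On bounded sets, $J'$ is Hölder continuous with exponent $p_--1$. Therefore

$$J(\mathcal P(v_k(s)))-J(u_k)\le-\tfrac12\theta t_ks\,g_k+Cs^{p_-}.$$

So $s_k$ exists and $s_k\ge cg_k^{1/(p_--1)}$. With $e_k=J(u_k)-J(u)\ge0$, Step 4 and (2.8) give

$$e_k-e_{k+1}\ge cg_k\|v_{k+1}-v_k\|,\qquad e_k-e_{k+1}\ge cg_k^{p_-'},\qquad g_k\ge ce_k^{1/p_+'}.\tag{3.7}$$

By concavity of $e\mapsto e^{1/p_+}$, the first and third inequalities imply

$$\|v_{k+1}-v_k\|\le C\big(e_k^{1/p_+}-e_{k+1}^{1/p_+}\big).$$

If $\|v_1-v^*\|+Ce_1^{1/p_+}\le\varepsilon$, induction shows that all iterates stay within $\varepsilon$ of $v^*$ and that $v_k$ converges. By (3.7), $g_k\to0$, so $u_k\to u$ by (2.8). Summing the last display from $k$ onward gives $\|u_k-u\|\le Ce_k^{1/p_+}$.

Finally, $e_k-e_{k+1}\ge ce_k^{\kappa}$ with $\kappa=p_-'/p_+'$. If $p=2$, then $\kappa=1$ and the decay is geometric. Otherwise $e_{k+1}^{1-\kappa}-e_k^{1-\kappa}\ge c(\kappa-1)$ as long as $e_{k+1}>0$. Since $1/(\kappa-1)=\beta p_+$, (3.6) follows. ∎

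**COROLLARY 3.1.** *Suppose all solutions are nondegenerate, $\mathcal P$ is a locally Lipschitz $L$-$\perp$ selection on $S_{L'}$, and $\inf_kd(u_k,L)>0$. Then the whole sequence $u_k$ converges to one solution, at the rates of Theorem 3.2.*

*Proof.* Theorem 3.1 and Lemma 3.4 of [23] show that, for such a selection and under the PS condition, a subsequence of $u_k$ converges to a critical point $u$, provided $J(u_k)$ is bounded below. That bound follows from (2.1). Since $u\notin L$, the corresponding $v_k$ converge to some $v^*$ with $\mathcal P(v^*)=u$. Also $J(u_k)$ decreases to $J(u)$. Apply Theorem 3.2 from a late term of the subsequence. ∎

It remains to verify (C). For $p>2$, the weight $\rho$ vanishes on the critical set of $u$. For a sign-changing solution we have no bound on the size of that set, so the estimates of [8] for positive solutions do not apply. We work with the level surfaces of $u$ instead. The threshold $(n-2)/(n-1)$ below corresponds to the one in Sarsa's second-order estimate for $p$-harmonic functions [17].

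**LEMMA 3.1.** *Let $p>2$ and let $u$ be any solution. Suppose that*

$$\frac{n-2}{n-1}<\gamma\le1,\qquad\gamma\ge\frac{p-2}{p-1},$$

*and put $\omega=(|\nabla u|^{p-1}+|u|^{r-1})^\gamma$. Then $w\mapsto\omega^{1/2}w$ extends to a compact operator from $H_u$ to $L^2(\Omega)$.*

*Proof.* It suffices to consider $w\in C_c^\infty(\Omega)$. Put $\sigma=|\nabla u|^{p-1}$, $h=|u|^{r-1}$, $g=af(x,u)$, and

$$[w]^2=\int\sigma^\gamma|\nabla w|^2+\int\omega w^2.$$

For $0<\kappa\le1$, let $O_\kappa=\{\sigma>\kappa h\}$. For $0<\eta\le1$, let $h_\eta=(u^2+\eta^2)^{(r-1)/2}$ and $\vartheta=\sigma/h_\eta$. Constants do not depend on $w$ or $\eta$, and depend on $\kappa$ only where indicated. Since $r>p$ and $u$ is bounded,

$$|\nabla\log h_\eta|\le(r-1)|\nabla u|(u^2+\eta^2)^{-1/2}\le C\quad\text{on }\{\vartheta\le2\}.\tag{3.8}$$

*(i) A Hardy inequality on $O_\kappa$.* On the open set $O=\{\nabla u\ne0\}$, define

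$$\nu=\frac{\nabla u}{|\nabla u|},\qquad H=\operatorname{div}\nu,\qquad K=(\nu\cdot\nabla)\nu,\qquad Y=K-H\nu.$$

The vector $K$ is the component of $\nabla\log|\nabla u|$ orthogonal to $\nu$. So the equation $\operatorname{div}(\sigma\nu)=-g$ gives $\nabla\log\sigma=(p-1)K-(H+g/\sigma)\nu$. Hence

$$Y\cdot\nabla\log\sigma\ge|Y|^2-|Y||g|/\sigma,\qquad|\nabla\log\sigma|\le(p-1)|Y|+|g|/\sigma.\tag{3.9}$$

Mollifying the $C^1$ field $\nu$ shows that $\operatorname{div}Y=\operatorname{tr}((\nabla\nu)^2)-H^2$ in distributions on $O$. The trace is the sum of the squares of the $n-1$ principal curvatures of the level surface, and their sum is $H$. Thus

$$\operatorname{div}Y\ge-\gamma_0|Y|^2,\qquad\gamma_0=\frac{n-2}{n-1}.\tag{3.10}$$

Let $\xi$ be smooth and nondecreasing, equal to $0$ on $[0,\kappa/2]$ and to $1$ on $[\kappa,\infty)$. Put $\Theta=\sigma^\gamma\xi(\vartheta)$ and $b=\gamma\xi(\vartheta)+\vartheta\xi'(\vartheta)$. Then

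$$\nabla\Theta=\sigma^\gamma\big(b\,\nabla\log\sigma-\vartheta\xi'(\vartheta)\nabla\log h_\eta\big).$$

We have $\xi(\vartheta)\le b/\gamma$, and $|g|/\sigma\le C_\kappa$ wherever $b\ne0$. So (3.8)–(3.10) imply

$$\operatorname{div}(\Theta Y)\ge\sigma^\gamma b\,\big((1-\gamma_0/\gamma)|Y|^2-C_\kappa|Y|\big).$$

Multiply by $w^2$ and integrate by parts, noting that $\Theta w^2\in C_c^1(O)$. As $\gamma>\gamma_0$, Young's inequality gives $\int\sigma^\gamma b|Y|^2w^2\le C_\kappa[w]^2$. Letting $\eta\to0$ and using Fatou's lemma and (3.9), we obtain

$$\int_{O_\kappa}\sigma^\gamma|\nabla\log\sigma|^2w^2\le C_\kappa[w]^2.\tag{3.11}$$

*(ii) Compactness on $O_\kappa$.* Put $\varphi=\sigma^{\gamma/2}\xi(\sigma/h)$ on $O$, with $\xi(\infty)=1$, and $\varphi=0$ elsewhere. This function is continuous on $\Omega$ and $C^1$ on $O$. The bound (3.8) also holds for $\eta=0$ where $u\ne0$. Hence

$$|\nabla\varphi|\le C_\kappa\sigma^{\gamma/2}(|\nabla\log\sigma|+1)\mathbf 1_{O_{\kappa/2}}\quad\text{on }O.$$

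By (3.11), $\int_O|\nabla(\varphi w)|^2\le C_\kappa[w]^2$. The truncations $(|\varphi w|-\varepsilon)_+\operatorname{sign}w$ have compact support in $O$ and obey the same bound. Letting $\varepsilon\to0$ shows that $\varphi w\in W_0^{1,2}(\Omega)$, with norm at most $C_\kappa[w]$.

On $O_\kappa$ the quotient $\omega^{1/2}/\varphi$ is bounded. By Rellich's theorem, the map $w\mapsto\omega^{1/2}w\in L^2(O_\kappa)$ is compact for the seminorm $[\,\cdot\,]$.

*(iii) The complement of $O_\kappa$.* Let $\chi$ be a smooth cutoff with $0\le\chi\le1$, equal to $1$ on $[0,\kappa]$ and to $0$ on $[2\kappa,\infty)$, with $|\chi'|\le C/\kappa$. Put

$$P_\eta=u\,(u^2+\eta^2)^{-1/2}h_\eta^{\gamma-1}.$$

By (3.8), $|P_\eta|+|\nabla P_\eta|\le Ch_\eta^{\gamma-1}$ on $\{\vartheta\le2\}$. The function $\chi(\vartheta)$ is constant near $\{\nabla u=0\}$, so $\chi(\vartheta)P_\eta w^2\in C_c^1(\Omega)$. Testing (1.1) with it gives

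$$\int gP_\eta\chi(\vartheta)w^2\le C\int_{\{\vartheta\le2\kappa\}}\sigma h_\eta^{\gamma-1}\big(|w||\nabla w|+w^2\big)+C\int_{\{\kappa<\vartheta<2\kappa\}}\sigma h_\eta^{\gamma-1}|\nabla\log\sigma|\,w^2.$$

On $\{\vartheta\le2\kappa\}$, the factor $\sigma h_\eta^{\gamma-1}$ is bounded both by $C\kappa^{1/2}\sigma^{\gamma/2}h_\eta^{\gamma/2}$ and by $C\sigma^\gamma$. Use the first bound in the first integral on the right. In the second, use the other bound, the inclusion $\{\vartheta>\kappa\}\subset O_\kappa$, the Cauchy-Schwarz inequality and (3.11).

The integrand on the left is nonnegative. On $\Omega\setminus O_\kappa$, its limit as $\eta\to0$ is at least $c\,\omega w^2$, by (f1). Therefore

$$\int_{\Omega\setminus O_\kappa}\omega w^2\le C\kappa^{1/2}[w]^2+C_\kappa[w]\Big(\int_{O_\kappa}\omega w^2\Big)^{1/2}.\tag{3.12}$$

*(iv) Conclusion.* Let $[w_k]$ be bounded. By (ii) and a diagonal argument, a subsequence of $\omega^{1/2}w_k$ is Cauchy in every $L^2(O_\kappa)$. Apply (3.12) to differences of its terms, and then let $\kappa\to0$. It follows that the subsequence is Cauchy in $L^2(\Omega)$.

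It remains to show that $[w]\le C\|w\|_u$. Since $\nabla u$ is bounded and $(p-1)\gamma\ge p-2$, we have $\sigma^\gamma\le C\rho$. So if the inequality fails, there are $w_k$ with $\int\omega w_k^2=1$ and $\|w_k\|_u\to0$. A subsequence of $\omega^{1/2}w_k$ then converges in $L^2$ to a function of norm one. This limit vanishes on $\{u\ne0\}$, because $Tw_k\to0$. It vanishes on $\{u=0\}$, because $\omega=0$ a.e. there. This is a contradiction. ∎

Assumption (C) therefore holds in each of the following cases.

**Case 1: $p\le2$.** The embedding $H_u\subset B\subset L^r$ is compact, and $w\mapsto|u|^{(r-2)/2}w$ is bounded from $L^r$ to $L^2$.

**Case 2: $p>2$ and $r>n$.** Lemma 3.1 applies with $\gamma=(r-2)/(r-1)$, and then $\omega\ge|u|^{r-2}$.

**Case 3: $p>2$ and $u$ has one sign.** By the strong maximum principle and boundary point lemma [21], $u\ne0$ in $\Omega$ and $\nabla u\ne0$ on $\partial\Omega$. Lemma 3.1 applies with $\gamma=1$, and $\omega$ has a positive lower bound.

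## 4 An Application to Multiple Solutions

**THEOREM 4.1.** *Assume (f1), (f2), $\max\{p,2\}<r<p^*$, and*

$$p\le2\quad\text{or}\quad r>n.\tag{4.1}$$

*For almost every $\tau\in\mathcal T$, problem (1.1) with $a=a_\tau$ has the following properties.*

*(a) Every solution is nondegenerate and satisfies (2.8). For each $c\in\mathbb R$, only finitely many solutions have $J(u)\le c$.*

*(b) Every solution, of Morse index $m$, is a strict local minimax point for some support $L$ of dimension $m-1$. If $p\ge2$ or $m=1$, the algorithm with the corresponding local peak selection converges to it from all sufficiently close initial points.*

*(c) For $L=\{0\}$, the algorithm converges to a single solution from every initial point.*

*(d) If $f$ is odd in $t$, then for every $m\ge1$ there is a solution of Morse index exactly $m$.*

*In (b) and (c), convergence holds for every choice of PPGs, at the rates of Theorem 3.2. If (4.1) fails, then for almost every $\tau$ the solutions of one sign are still nondegenerate and satisfy (2.8) and (b).*

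*Proof.* Theorem 3.1 and Cases 1–3 give the nondegeneracy assertions. By (2.1) and the PS condition, the solutions with $J\le c$ form a compact set. Its points are isolated by Lemma 2.2, which proves (a).

For (b), restrict the selection of Theorem 2.1 to a neighborhood on which $J\circ\mathcal P\ge J(u)$, and apply Theorem 3.2. Part (c) follows from Corollary 3.1 and (2.1).

For (d), let $\mathcal X$ be the space of lines $[v]$ through $0$ in $B$. Give its tangent space at $[v]$, where $\|v\|=1$, the quotient norm of $B/\mathbb Rv$. With its affine charts, $\mathcal X$ is then a smooth complete Finsler manifold. Put

$$\Psi([v])=J(t_vv)=\max_{t>0}J(tv).$$

Then $\Psi$ is $C^1$ and positive, and $\|d\Psi([v])\|=t_v\|J'(t_vv)\|$. So $\Psi$ satisfies the PS condition, and its critical points are the lines through solutions.

Let $u$ be a solution of index $m$. With the notation of (2.6), use the chart $w\mapsto[u+w]$, $w\in L\oplus\Sigma$. Let $t(u+w)=u+W$ be the peak on this ray, so that $t\to1$ as $w\to0$. We have $W^+=tw^+$, $W^-=tw^-+(t-1)u$ and $\langle J'(u+W),u+W\rangle=0$. Hence (2.7) and (2.4) give, for small $w\ne0$,

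$$\langle\Psi'(w),w^+-w^-\rangle=\langle J'(u+W),W^+-W^-\rangle-(t-1)\langle J'(u+W),W\rangle>0.$$

Subtract a constant so that $\Psi(0)=0$. Near $0$, the function $\Psi$ strictly decreases along the nonconstant orbits $e^{-s}w^++e^sw^-$. It is positive on $\Sigma\setminus\{0\}$ and negative on $L\setminus\{0\}$. Choose a small box

$$U=\{\|w^-\|\le\varepsilon,\ \|w^+\|\le\varepsilon'\}$$

such that $\Psi<0$ on its face $U_0=U\cap\{\|w^-\|=\varepsilon\}$. Put $X=U\cap\{\Psi\le0\}$. Following the orbits deforms $X\setminus\{0\}$ onto $U_0\simeq S^{m-2}$. Both sets are empty when $m=1$.

Next send each $w\in U\setminus\Sigma$ to the first point $\hat w$ of its forward orbit that lies in $X$, and send $U\cap\Sigma$ to $0$. This map is continuous off $\Sigma$, by strict monotonicity. Suppose $w_k\notin\Sigma$ and $w_k\to w\in\Sigma$. Then $\hat w_k^+\to0$, because either $w=0$ or the entry times tend to infinity. Also $\Psi(\hat w_k)\to0$. Since $L$ is finite-dimensional, this forces $\hat w_k^-\to0$.

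Thus $X$ is a retract of the convex set $U$, and is contractible. It follows that the critical group

$$C_i(\Psi,[u])=H_i(X,X\setminus\{0\};\mathbb Z_2)$$

vanishes unless $i=m-1$.

By the Morse inequalities [3, Ch. I, §4], for each regular value $c$ the dimension of $H_i(\{\Psi\le c\};\mathbb Z_2)$ is at most the sum of the dimensions of the groups $C_i$ at the finitely many critical points below $c$. If no solution had index $m$, then $H_{m-1}$ would vanish for all these sublevel sets. It would then vanish for $\mathcal X$, since cycles have compact support. But $\mathcal X$ is doubly covered by the contractible sphere $S_B$, so $H_{m-1}(\mathcal X;\mathbb Z_2)=\mathbb Z_2$. This proves (d). ∎

**REMARK 4.1.**

(1) Condition (4.1) is automatic if $n=2$ or $p\ge n$. For $2<p<r\le n$ we have not proved (C) for sign-changing solutions. This is the only place where (4.1) is used.

(2) "Almost every" cannot be replaced by "every". Take a disk with $a=1$ and $f=|t|^{r-2}t$. The odd reflection of a positive solution on a half-disk is a solution, and its rotations form a circle of solutions.

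(3) The support in (b) depends on the solution and need not be spanned by previously computed solutions. For $p<2$ and $m\ge2$, we prove the minimax characterization but not convergence. By Proposition 2.1, a convergence theory for that case cannot assume a continuous peak selection.
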